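\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{From Geometry to $\cH_2$ Error:\\ The Reduced Order of the Heat Equation\\ with Distributed Control and Observation}
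\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many states a reduced model of the heat equation needs when the input is an arbitrary source on one patch and the output is the temperature on another. The answer is given by the sum $\rho(x)$ of the distances from $x$ to the two patches. We work on a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge2$, with Dirichlet conditions, Lipschitz coefficients, and patches that satisfy an interior corkscrew condition. We prove that for small $h$ the number of Hankel singular values above $h^2$ is comparable to
\[
V(h)=\int_\Omega\Bigl(\frac{\log(1+\rho(x)/h)}{\rho(x)}\Bigr)^{d}\dd x ,
\]
and that an order comparable to $V(h)$ is necessary and sufficient for a squared $\cH_2$ error comparable to $\int_0^h\ell\,V(\ell)\dd\ell$. The constants do not depend on the relative position of the patches, and the upper bounds need neither Lipschitz coefficients nor the corkscrew condition. In the plane, the optimal $\cH_2$ error at order $r$ is $\exp(-\Theta(r^{1/2}))$ for separated patches, $\exp(-\Theta(r^{1/3}))$ for squares sharing a corner, $\Theta(r^{-3/2})$ for externally tangent discs, $\Theta(r^{-1/2})$ for squares sharing an edge, and infinite for overlapping patches.
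\end{abstract}

\section{Introduction}\label{sec:intro}

A linear time-invariant system with a generator $\cA$, an input operator $\cB$ on a Hilbert space $U$ and an output operator $\cC$ into a Hilbert space $Y$ has the impulse response and transfer function
\[
g(t)=\cC e^{t\cA}\cB,\qquad \cG(s)=\cC(s\,\id-\cA)^{-1}\cB .
\]
A \emph{reduced model of order $r$} is such a system with state space $\C^r$, a Hurwitz matrix $\cA_r$ and bounded operators $\cB_r,\cC_r$. Denote its impulse response by $g_r$ and its transfer function by $\cG_r$. With $\cN_2$ denoting the Hilbert--Schmidt class, its $\cH_2$ error is given by
\[
\|\cG-\cG_r\|_{\cH_2}^2=\frac1{2\pi}\int_\R\|(\cG-\cG_r)(i\nu)\|_{\cN_2}^2\dd\nu=\int_0^\infty\|g(t)-g_r(t)\|_{\cN_2}^2\dd t\in[0,\infty].
\]
We write $e_r$ for the infimum of $\|\cG-\cG_r\|_{\cH_2}$ over all models of order at most $r$, and
\[
r(\eps):=\min\{r\ge0\mid e_r\le\eps\}
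\]
for the order needed to reach accuracy $\eps$.

For finitely many inputs and outputs, $\cH_2$ optimal models interpolate $\cG$ at the reflections of their poles \cite{ML,GAB}. Tilki, Breiten and G\"u\u{g}ercin \cite{TBG} recently proved this for infinite dimensional $U$ and $Y$, assuming that $\cG$ has finite $\cH_2$ norm. Their example of such a system is the heat equation on the unit square, driven by an arbitrary source on a square $\omega_\con$ and observed on all of a second square $\omega_\obs$. The centers of the two squares are free parameters. This suggests a question that optimality conditions do not address:
\begin{center}
\emph{How does the order needed for a given accuracy depend on where the two patches lie?}
\end{center}

The known decay estimates for parabolic systems do not answer it. If $U$ or $Y$ is finite dimensional, the Hankel singular values decay faster than any power \cite{Op10}, and Gramians of finite rank inputs have root-exponentially decaying eigenvalues \cite{GK}. If the whole domain is controlled and observed, the system is diagonal and the decay is algebraic; see the first example of \cite{Op12}. For two patches, each Gramian has eigenvalues of order $j^{-2/d}$ wherever the patches lie (Remark~\ref{rem:gram}). Any faster decay must therefore come from their interaction.

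The closest results come from low-rank approximation. Between well separated sets, an elliptic Green's function with bounded measurable coefficients has $\eps$-rank $O(\log^{d+1}(1/\eps))$ by Bebendorf and Hackbusch \cite{BH}, and Ma \cite{Ma} lowered the exponent to $d$. Local low-rank approximations for parabolic equations are studied in \cite{SS,BKST}. These works approximate a local solution operator. They do not produce a time-invariant model, nor do they bound its order from below. Lower bounds in $\cH_2$ can be obtained from singular values \cite{GP,BCQ}, but these must first be estimated. We know of no earlier two-sided estimate for a general pair of patches.

We give one in this paper. Let
\begin{equation}\label{eq:rho}
\rho(x):=\dist(x,\omega_\con)+\dist(x,\omega_\obs),
\end{equation}
and for $h>0$ let
\begin{equation}\label{eq:V}
V(h):=\int_\Omega\Bigl(\frac{\log(1+\rho(x)/h)}{\rho(x)}\Bigr)^{d}\dd x,\qquad W(h):=\int_0^h\ell\,V(\ell)\dd\ell ,
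\end{equation}
where the integrand of $V$ is $h^{-d}$ if $\rho(x)=0$. Thus $V(h)$ counts the cells of a mesh with local width $\rho/\log(1+\rho/h)$. For the Dirichlet heat equation on a bounded Lipschitz domain in $\R^d$, $d\ge2$, and for small $h$,
\begin{itemize}
\item in Theorem~\ref{thm:upper}, we show that at most $CV(h)$ Hankel singular values exceed $h^2$, for bounded measurable uniformly elliptic coefficients and arbitrary open patches;
\item in Theorem~\ref{thm:lower}, we show that at least $cV(h)$ do, if the coefficients are Lipschitz and the patches satisfy an interior corkscrew condition;
\item in Theorem~\ref{thm:H2}, we show under the latter assumptions that the optimal pairs (order, squared $\cH_2$ error) follow the curve $(V(h),W(h))$ up to constant factors in both entries, and in Corollary~\ref{cor:member} we characterize when the $\cH_2$ norm is finite;
\item in Corollary~\ref{cor:cubes}, we settle the example of \cite{TBG}: if the gap between the squares is $\delta\ge0$, then for small $\eps$ the order $r(\eps)$ is comparable to $\log^2(1/\eps)\log(2+1/(\delta+\eps))$ uniformly in $\delta$, and if the squares overlap, the $\cH_2$ norm is infinite.
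\end{itemize}
Table~\ref{tab} lists the resulting rates in the plane.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Position of the patches & $V(h)$ & $j$th Hankel singular value & $e_r$\\
\hline
overlapping & $h^{-2}$ & $j^{-1}$ & $\infty$\\
squares sharing an edge & $h^{-1}$ & $j^{-2}$ & $r^{-1/2}$\\
externally tangent discs & $h^{-1/2}$ & $j^{-4}$ & $r^{-3/2}$\\
squares sharing a corner & $\log^3(1/h)$ & $\exp(-\Theta(j^{1/3}))$ & $\exp(-\Theta(r^{1/3}))$\\
at positive distance & $\log^2(1/h)$ & $\exp(-\Theta(j^{1/2}))$ & $\exp(-\Theta(r^{1/2}))$\\
\hline
\end{tabular}
\caption{Two-sided orders of magnitude for $d=2$ under assumption (R) of Section~\ref{ss:setup}.}\label{tab}
\end{table}

The proofs borrow several ideas. The upper bound iterates a smoothing estimate, as in \cite{BH,KRS}, with the exponential weights of Davies \cite{Davies}. The lower bound is a local, multiscale form of the principle that reaching a state of wavelength $\ell$ costs at most $e^{C/\ell}$ \cite{LR,FZ,Phung}. It uses an elliptic equation in one extra variable, as in \cite{LR}, and localization by the wave equation, as in \cite{CGT}. The weighted Hankel operator that bounds the $\cH_2$ error from below goes back to Glover and Partington \cite{GP}; see also \cite{AP}.

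Section~\ref{sec:prelim} collects the results we quote. Section~\ref{sec:hsv} counts the Hankel singular values. Section~\ref{sec:H2} passes to the $\cH_2$ error and treats the examples. Two auxiliary estimates are proved in the appendix.

\section{Mathematical preliminaries and notation}\label{sec:prelim}

Hilbert spaces are complex and separable, and $T^\dagger$ is the adjoint of $T$. We write $\|f\|_E$ for the norm in $L_2(E)$ and $B(x,R)$ for an open ball. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

The singular values of a compact operator $T$ are $s_1(T)\ge s_2(T)\ge\dots$, and their sum is the nuclear norm $\|T\|_{\cN_1}$. If $|\langle Tu,v\rangle|\le\beta\|u\|\|v\|$ for $u$ and $v$ in closed subspaces of codimensions $m_1$ and $m_2$, then $s_{m_1+m_2+1}(T)\le\beta$. If $\|Tu\|\ge\beta\|u\|$ on a subspace of dimension $m$, then $s_m(T)\ge\beta$. Horn's inequality $\prod_{i\le m}s_i(TT')\le\prod_{i\le m}s_i(T)s_i(T')$ \cite[Chapter II]{GoKr} and the inequality of arithmetic and geometric means give
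\begin{equation}\label{eq:horn}
s_m(T_L\cdots T_1)\le\prod_{j=1}^L\frac{\|T_j\|_{\cN_2}}{\sqrt m}.
\end{equation}

Let $\cS_t$ be the right shift on vector valued $L_2(\R_+)$, so that $\cS_t^\dagger f=f(t+\cdot)$. A bounded operator $\Gamma\colon L_2(\R_+;U)\to L_2(\R_+;Y)$ is a \emph{Hankel operator} if $\Gamma\cS_t=\cS_t^\dagger\Gamma$ for all $t\ge0$. The Adamyan--Arov--Krein theorem holds for infinite dimensional $U$ and $Y$ \cite{Treil}, \cite[Chapter 4]{Peller}. Transferred to continuous time by the Cayley transform, it states that for a compact Hankel operator $\Gamma$ and $r\ge0$ there is a Hankel operator $\widetilde\Gamma$ with
\begin{equation}\label{eq:aak}
\operatorname{rank}\widetilde\Gamma\le r,\qquad\|\Gamma-\widetilde\Gamma\|=s_{r+1}(\Gamma).
\end{equation}

Throughout, $\Omega\subset\R^d$, $d\ge2$, is a bounded connected Lipschitz domain of diameter $D$. An open set $\omega$ is \emph{$\kappa$-plump} if $\omega\cap B(x,\ell)$ contains a ball of radius $\kappa\ell$ for all $x\in\overline\omega$ and $0<\ell\le2D$. This is the interior corkscrew condition. Every bounded Lipschitz domain is plump for some $\kappa$. Moreover, $\Omega$ has the Harnack chain property \cite{JK}: for every $\eta>0$ there is $C_\eta$ such that, for all $\ell>0$, two points of $\Omega$ at distance at most $4\ell$ from each other and at least $\eta\ell$ from $\partial\Omega$ are joined by a curve in $\Omega$ that has length at most $C_\eta\ell$ and distance at least $\ell/C_\eta$ from $\partial\Omega$.

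Let $a$ be a measurable field of real symmetric matrices on $\Omega$ with $\lambda\,\id\le a\le\id$ for some $\lambda>0$. The upper bound is only a choice of time unit. Let $\cA=\nabla\cdot a\nabla$ be the negative definite self-adjoint operator on $L_2(\Omega)$ with form domain $H_0^1(\Omega)$, and put $\Lambda:=(-\cA)^{1/2}$. The kernel of $e^{t\cA}$ satisfies \cite[Corollary 3.2.8]{Davies}
\begin{equation}\label{eq:gauss}
0\le p_t(x,x')\le Ct^{-d/2}e^{-|x-x'|^2/(8t)},\qquad t>0,
\end{equation}
with $C=C(d,\lambda)$. Waves travel with speed at most one \cite{Sikora}, that is,
\begin{equation}\label{eq:speed}
\mathbf 1_E\cos(\tau\Lambda)\mathbf 1_{E'}=0\qquad\text{if }|\tau|<\dist(E,E').
\end{equation}
Finally, suppose that $a$ is Lipschitz, and let $F$ be a weak solution of $\nabla_x\cdot a\nabla_xF+\partial_y^2F=0$ in a ball $B(X,4R)\subset\Omega\times\R$. The three-ball inequality \cite[Theorem 1.10]{ARRV} and local boundedness \cite[Theorem 8.17]{GT} state that
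\begin{equation}\label{eq:three}
\|F\|_{B(X,2R)}\le C\|F\|_{B(X,R)}^{\vartheta}\|F\|_{B(X,4R)}^{1-\vartheta},\qquad|F(X)|^2\le CR^{-d-1}\|F\|_{B(X,R)}^2,
\end{equation}
where $C$ and $\vartheta\in(0,1)$ depend only on $d,\lambda,D$ and the Lipschitz constant of $a$.

\section{Hankel singular values and the position of the patches}\label{sec:hsv}

In this section we introduce the system and rewrite $V(h)$ as a sum over dyadic shells. We then bound the number of large singular values from above and from below, one shell at a time.

\subsection{The controlled heat equation and its Hankel operators}\label{ss:setup}

Let $\omega_\con,\omega_\obs\subseteq\Omega$ be nonempty open sets, $U=L_2(\omega_\con)$ and $Y=L_2(\omega_\obs)$. We consider
\[
\partial_tw=\nabla\cdot a\nabla w+\mathbf 1_{\omega_\con}u\ \text{ in }\Omega,\qquad w|_{\partial\Omega}=0,\qquad w(0)=0,
\]
with output $w|_{\omega_\obs}$. So $\cB$ is extension by zero and $\cC$ is restriction. The upper bounds need nothing more, and their constants depend only on $\Omega$ and $\lambda$. For the lower bounds we assume:
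\begin{itemize}
\item[(R)] $a$ is Lipschitz, and $\omega_\con$ and $\omega_\obs$ are $\kappa$-plump.
\end{itemize}
Under (R), constants may also depend on $\kappa$ and on the Lipschitz constant of $a$. Unless stated otherwise, they do not depend on the patches in any other way.

For a patch $\omega$ and $\alpha\in\{0,\frac14\}$, define the compact operator
\[
\cO_\omega^\alpha\colon L_2(\Omega)\to L_2(\R_+;L_2(\omega)),\qquad(\cO^\alpha_\omega z)(t):=t^{-\alpha}(e^{t\cA}z)|_\omega .
\]
We abbreviate $\cO_\omega=\cO_\omega^0$ and use the subscripts con and obs for the two patches. The reachability map is $\cR_\omega u:=\cO_\omega^\dagger u=\int_0^\infty e^{t\cA}u(t)\dd t$. Since $\int_0^\infty\|\Lambda e^{t\cA}z\|^2\dd t=\frac12\|z\|^2$, duality shows that $\cR_\omega u\in H_0^1(\Omega)$ and
\begin{equation}\label{eq:energy}
\lambda\|\nabla\cR_\omega u\|^2\le\|\Lambda\cR_\omega u\|^2\le\tfrac12\|u\|^2 .
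\end{equation}
The operator
\[
\Gamma_\alpha:=\cO^\alpha_\obs(\cO^\alpha_\con)^\dagger
\]
has the kernel $t^{-\alpha}g(t+\tau)\tau^{-\alpha}$. Thus $\Gamma_0$ is the Hankel operator of the system, and $\sigma_j:=s_j(\Gamma_0)$ are its Hankel singular values. The operator $\Gamma_{1/4}$ will be used in Section~\ref{sec:H2}.

The function $V$ in \eqref{eq:V} is decreasing. Since $\log(1+K\xi)\le K\log(1+\xi)$ for $K\ge1$, it satisfies
\begin{equation}\label{eq:doubling}
V(h/K)\le K^dV(h),\qquad K\ge1 .
\end{equation}
Fix $0<h\le D$, put $\ell_k:=2^kh$, and partition $\Omega$ into the shells
\[
\Omega_0:=\{x\in\Omega\mid\rho(x)<2h\},\qquad\Omega_k:=\{x\in\Omega\mid\ell_k\le\rho(x)<2\ell_k\},\quad k\ge1 .
\]
From now on $k$ runs over the nonempty shells, so that $\ell_k\le2D$. Let $Z_k$ be a maximal $\ell_k/16$-separated subset of $\Omega_k$, let $n_k$ be its cardinality, and let
\[
\Omega_k^*:=\{x\in\Omega\mid\dist(x,\Omega_k)<\ell_k/4\}.
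\]

\begin{lemma}\label{lem:shells}
The sets $\Omega_k^*$ and $\Omega_{k'}^*$ are disjoint if $|k-k'|\ge3$, and $V(h)\asymp\sum_k(k+1)^dn_k$.
\end{lemma}
\begin{proof}
The function $\rho$ is $2$-Lipschitz. Hence $\rho<\frac52\ell_k$ on $\Omega_k^*$, and $\rho>\frac12\ell_k$ there if $k\ge1$. This proves the first claim. It also shows that on $\Omega_k^*$ the integrand of $V(h)$ is comparable to $(k+1)^d\ell_k^{-d}$. By maximality of $Z_k$ we have $|\Omega_k|\le Cn_k\ell_k^d$. The sets $\Omega\cap B(q,\ell_k/32)$, $q\in Z_k$, are disjoint subsets of $\Omega_k^*$ and $\Omega$ is plump, so $|\Omega_k^*|\ge cn_k\ell_k^d$. The second claim follows because the $\Omega_k$ cover $\Omega$ and no point lies in more than three $\Omega_k^*$.
\end{proof}

\subsection{The upper bound}\label{ss:upper}

For $k\ge1$, each point of $\Omega_k$ is at distance at least $\ell_k/2$ from one of the patches. We show that the states reached from that patch are highly compressible there. We need a weighted Poincar\'e inequality, which is proved in Appendix~\ref{app:poincare}.

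\begin{lemma}\label{lem:poincare}
Let $Z\subset\R^d$ be finite and nonempty, $\ell>0$ and $\phi:=\dist(\cdot,Z)/\ell$. If $f\in H^1(\R^d)$ has mean zero on $B(q,\ell)$ for every $q\in Z$, then $\|e^{-\phi}f\|\le C\ell\|\nabla f\|$.
\end{lemma}

We apply it to functions in $H_0^1(\Omega)$, extended by zero.

\begin{lemma}\label{lem:compress}
Let $Z$ consist of $n\ge1$ points and let $\ell>0$. Let $E\subset\Omega$ be measurable, with every point of $E$ within distance $\ell$ of $Z$, and let $\dist(E,\omega)\ge\ell/2$. Then for every integer $L\ge1$ there is a closed subspace of $L_2(\R_+;L_2(\omega))$ of codimension at most $CnL^d$ on which
\[
\|\cR_\omega u\|_E\le C\ell e^{-L}\|u\| .
\]
\end{lemma}
\begin{proof}
Put $\tau:=\ell^2/(64L^2)$ and $t_0:=L\tau$, and split
\[
\cR_\omega u=\int_0^{t_0}e^{t\cA}u(t)\dd t+e^{t_0\cA}f,\qquad f:=\cR_\omega\cS_{t_0}^\dagger u .
\]
For $x\in E$, $x'\in\omega$ and $t\le t_0$ we have $|x-x'|^2/(16t)\ge L$. So \eqref{eq:gauss} and Young's inequality give $\|\mathbf 1_Ee^{t\cA}\mathbf 1_\omega\|\le Ce^{-L}$. The first term therefore has norm at most $C\sqrt{t_0}\,e^{-L}\|u\|\le C\ell e^{-L}\|u\|$ on $E$.

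For the second term, let $\phi=\dist(\cdot,Z)/\ell$. By Lemma~\ref{lem:poincare} and \eqref{eq:energy}, $n$ linear conditions on $u$ ensure $\|e^{-\phi}f\|\le C\ell\|u\|$. On $L_2(\Omega)$ define
\[
T_j:=e^{-(j+1)\phi}e^{\tau\cA}e^{j\phi},\qquad j=1,\dots,L .
\]
Their product is $T:=T_L\cdots T_1=e^{-(L+1)\phi}e^{t_0\cA}e^{\phi}$. Since $\phi\le1$ on $E$,
\begin{equation}\label{eq:prod}
\|e^{t_0\cA}f\|_E\le e^{L+1}\|T(e^{-\phi}f)\| .
\end{equation}
The Lipschitz constant of $j\phi$ is at most $L/\ell=1/(8\sqrt\tau)$. By \eqref{eq:gauss}, the kernel of $T_j$ is at most
\[
Ce^{-\phi(x)}\tau^{-d/2}\exp\Bigl(\frac{|x-x'|}{8\sqrt\tau}-\frac{|x-x'|^2}{8\tau}\Bigr).
\]
As $\int e^{-2\phi}\dd x\le Cn\ell^d$, we get $\|T_j\|_{\cN_2}^2\le C\tau^{-d/2}n\ell^d\le C_1nL^d$. With $m:=\lceil e^4C_1nL^d\rceil$, inequality \eqref{eq:horn} gives $s_m(T)\le e^{-2L}$. After $m-1$ further linear conditions on $u$, the right side of \eqref{eq:prod} is thus at most $e^{1-L}\|e^{-\phi}f\|\le C\ell e^{-L}\|u\|$.
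\end{proof}

Truncating each factor $T_j$ separately would cost codimension $nL^{d+1}$. The use of \eqref{eq:horn} removes the extra factor $L$, which is needed to match the lower bound.

\begin{theorem}[Upper bound for the Hankel singular values]\label{thm:upper}
For $0<h\le D$,
\[
\#\{j\mid\sigma_j>h^2\}\le CV(h).
\]
\end{theorem}
\begin{proof}
Write $f=\cR_\con u$ and $\tilde f=\cR_\obs v$, so that $\langle\Gamma_0u,v\rangle=\langle f,\tilde f\rangle$. For $k\ge1$ let
\[
\Omega_k^\con:=\{x\in\Omega_k\mid\dist(x,\omega_\con)\ge\ell_k/2\},\qquad\Omega_k^\obs:=\Omega_k\setminus\Omega_k^\con .
\]
By \eqref{eq:rho}, the points of $\Omega_k^\obs$ are at distance at least $\ell_k/2$ from $\omega_\obs$. For every $k$ we apply Lemma~\ref{lem:poincare} and \eqref{eq:energy} with $Z=Z_k$ and $\ell=\ell_k$. For $k\ge1$ we also apply Lemma~\ref{lem:compress} with $L=2k$. This gives
\begin{align*}
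\|f\|_{\Omega_k}&\le C\ell_k\|u\|,&\|\tilde f\|_{\Omega_k}&\le C\ell_k\|v\|&&(k\ge0),\\
\|f\|_{\Omega_k^\con}&\le C\ell_ke^{-2k}\|u\|,&\|\tilde f\|_{\Omega_k^\obs}&\le C\ell_ke^{-2k}\|v\|&&(k\ge1)
\end{align*}
for $u$ and $v$ in closed subspaces of codimension at most $C\sum_k(k+1)^dn_k\le CV(h)$. On these subspaces,
\[
|\langle\Gamma_0u,v\rangle|\le C\sum_k\ell_k^2e^{-2k}\|u\|\|v\|\le C_2h^2\|u\|\|v\|
\]
with some $C_2\ge1$, because $4<e^2$. So at most $CV(h)$ singular values exceed $C_2h^2$. Now replace $h$ by $h/\sqrt{C_2}$ and use \eqref{eq:doubling}.
\end{proof}

\subsection{The lower bound}\label{ss:lower}

We now construct a space of states of dimension at least $cV(h)$ whose members can be approximately reached from either patch at a controlled cost. By duality, this amounts to showing that a nearly unobservable state $z$ is nearly orthogonal to that space. We study $z$ through its Poisson extension $e^{-y\Lambda}z$. The first lemma moves smallness sideways, away from the patch, at a height $y$ comparable to $\ell$.

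\begin{lemma}\label{lem:propagate}
Assume (R), let $\omega$ be one of the patches, and let $\eta>0$ and $0<\ell\le2D$. Let $E\subset\Omega$ be measurable, with $\dist(x,\omega)\le3\ell$ and $\dist(x,\partial\Omega)\ge\eta\ell$ for all $x\in E$. Then for $\alpha\in\{0,\frac14\}$, $z\in L_2(\Omega)$ and $\ell/32\le y\le\ell/16$,
\[
\|e^{-y\Lambda}z\|_E\le C\bigl(\ell^{2\alpha-1}\|\cO_\omega^\alpha z\|\bigr)^\theta\|z\|^{1-\theta},
\]
where $C$ and $\theta\in(0,1)$ may also depend on $\eta$.
\end{lemma}
\begin{proof}
The function $F(x,y):=(e^{-y\Lambda}z)(x)$ solves $\nabla_x\cdot a\nabla_xF+\partial_y^2F=0$ in $\Omega\times\R_+$. Put $I:=(\ell/64,\ell/8)$ and fix $x\in E$. By plumpness there is a ball $B(x',\kappa\ell)\subset\omega$ with $|x-x'|\le4\ell$. By the Harnack chain property there are a radius $R=c\ell\le\kappa\ell$ and a fixed number $N$ of steps $x'=x_0,x_1,\dots,x_N=x$, repetitions allowed, such that $|x_{i+1}-x_i|\le R$ and all balls $B((x_i,y),4R)$ lie in $(\Omega\cap B(x,C_3\ell))\times I$. Since $B((x_{i+1},y),R)\subset B((x_i,y),2R)$, we may iterate \eqref{eq:three}. With $\theta=\vartheta^N$ we obtain
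\[
|F(x,y)|^2\le C\ell^{-d-1}\|F\|_{(\omega\cap B(x,C_3\ell))\times I}^{2\theta}\|F\|_{(\Omega\cap B(x,C_3\ell))\times I}^{2-2\theta}.
\]
We integrate over $x\in E$. H\"older's inequality and Fubini's theorem give
\begin{equation}\label{eq:side}
\|F(\cdot,y)\|_E^2\le C\ell^{-1}\|F\|_{\omega\times I}^{2\theta}\|F\|_{\Omega\times I}^{2-2\theta}\le C\sup_{y'\in I}\|F(\cdot,y')\|_\omega^{2\theta}\,\|z\|^{2-2\theta}.
\end{equation}
The subordination formula
\[
e^{-y'\Lambda}=\int_0^\infty\frac{y'}{2\sqrt\pi}\,t^{-3/2}e^{-y'^2/(4t)}e^{t\cA}\dd t
\]
and the Cauchy--Schwarz inequality show that $\|F(\cdot,y')\|_\omega\le C(y')^{2\alpha-1}\|\cO^\alpha_\omega z\|$. Inserting this in \eqref{eq:side} completes the proof.
\end{proof}

Smallness will then be moved down toward $y=0$ by analytic continuation. The trivial bound $\|e^{-\zeta\Lambda}z\|\le\|z\|$ cannot be summed over the shells, so we need the following local bound. It is proved in Appendix~\ref{app:local}.

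\begin{lemma}\label{lem:local}
Let $E\subset\Omega$ be measurable, $\ell>0$, $E^*:=\{x\in\Omega\mid\dist(x,E)\le\ell/8\}$ and $\psi(\xi):=\min\{\xi,1/\xi\}$. Then for $\re\zeta\ge0$ and $|\zeta|\le\ell/16$,
\[
\|e^{-\zeta\Lambda}z\|_E\le C\bigl(\|z\|_{E^*}+\|\psi(\ell\Lambda)z\|\bigr).
\]
\end{lemma}

The two estimates combine as follows.

\begin{lemma}\label{lem:space}
Assume (R). There is a constant $\eps_0\in(0,1)$ such that for every $0<h\le D$ there is a finite dimensional space $X_h\subset L_2(\Omega)$, with $\dim X_h\ge cV(h)$, that has the following property. For both patches $\omega$, both $\alpha\in\{0,\frac14\}$, all $w\in X_h$ and all $z\in L_2(\Omega)$,
\begin{equation}\label{eq:orth}
\|\cO^\alpha_\omega z\|\le\eps_0h^{1-2\alpha}\|z\|\quad\Longrightarrow\quad|\langle z,w\rangle|\le\tfrac14\|z\|\|w\| .
\end{equation}
\end{lemma}
\begin{proof}
Let $J\ge128^2$ be an integer, to be fixed at the end, and put $\eps_0:=2^{-J/2}$. Until then, no constant depends on $J$.

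\emph{Step 1: the space.} Since $\Omega$ is plump, there is $\eta=\eta(\Omega)>0$ such that each set $\Omega\cap B(q,\ell_k/32)$, $q\in Z_k$, contains a ball of radius $2\eta\ell_k$. Let $E_k$ be the union of the $n_k$ concentric balls of radius $\eta\ell_k$. These balls are disjoint. The set $E_k$ satisfies the hypotheses of Lemma~\ref{lem:propagate} with $\ell=\ell_k$ for both patches, and its neighborhood $E_k^*$ from Lemma~\ref{lem:local} lies in $\Omega_k^*$.

Inside $E_k$ choose at least $c\,n_k((J+k)/J)^d$ disjoint balls of radius
\[
R_k:=\eta\ell_k\frac{J}{J+k}.
\]
On each of them place a translated and dilated copy of one fixed nonzero function in $C_c^\infty(B(0,1))$, and let $X_{h,k}$ be the span of these copies. Because $a$ is Lipschitz and the supports are disjoint, every $w_k\in X_{h,k}$ lies in the domain of $\cA$, the function $\cA w_k$ is supported in $E_k$, and
\begin{equation}\label{eq:bump}
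\|\cA w_k\|\le CR_k^{-2}\|w_k\| .
\end{equation}
Let $X_h$ be the sum of the $X_{h,k}$ over one residue class of $k$ modulo $3$. By Lemma~\ref{lem:shells} the sum is orthogonal, and the class can be chosen so that $\dim X_h\ge cJ^{-d}V(h)$.

\emph{Step 2: decay of the Poisson extension.} Let $\|z\|=1$ satisfy the hypothesis in \eqref{eq:orth}, and put
\[
F(\zeta):=e^{-\zeta\Lambda}z,\qquad\beta_k:=2^{-\theta(J+k)/4},\qquad M_k:=\|z\|_{\Omega_k^*}+\|\psi(\ell_k\Lambda)z\|+\beta_k .
\]
The $\Omega_k^*$ have bounded overlap, and $\sum_k\psi(2^kh\xi)^2\le C$ for all $\xi>0$. Hence the spectral theorem gives
\begin{equation}\label{eq:M}
\sum_kM_k^2\le C .
\end{equation}
We have $\ell_k^{2\alpha-1}\|\cO_\omega^\alpha z\|\le2^{-(J+k)/2}$. So Lemmas~\ref{lem:local} and \ref{lem:propagate} yield
\begin{align}
\|F(\zeta)\|_{E_k}&\le C_4M_k&&\text{for }\re\zeta\ge0,\ |\zeta|\le\ell_k/16,\label{eq:big}\\
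\|F(y)\|_{E_k}&\le C_4\beta_k^2\le C_4M_k\beta_k&&\text{for }\ell_k/32\le y\le\ell_k/16.\label{eq:small}
\end{align}
Consider the half disc $\{|\zeta|<1,\ \re\zeta>0\}$ with the slit $[\frac12,1]$ removed. The harmonic measure of the slit is a positive harmonic function that vanishes on the imaginary diameter. By Hopf's lemma it is at least $c\,\xi$ at every point $\xi\in(0,\frac14]$. The function $\log\|F(\ell_k\zeta/16)\|_{E_k}$ is subharmonic on this domain. The maximum principle with \eqref{eq:big} and \eqref{eq:small} therefore gives
\begin{equation}\label{eq:down}
\|F(y)\|_{E_k}\le C_4M_k\,e^{-c(J+k)y/\ell_k},\qquad0<y\le\ell_k/64 .
\end{equation}

\emph{Step 3: testing.} For $w_k\in X_{h,k}$ let $\varphi(y):=\langle F(y),w_k\rangle$. Then $\varphi''(y)=-\langle F(y),\cA w_k\rangle$ and
\[
\varphi(0)=2\varphi(y)-\varphi(2y)+\int_0^y\!\!\int_0^y\varphi''(y_1+y_2)\dd y_1\dd y_2 .
\]
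Take $y:=\sqrt J\,\ell_k/(J+k)\le\ell_k/128$, so that $y^2/R_k^2=1/(\eta^2J)$. We bound the first two terms by \eqref{eq:down}, and the integral by \eqref{eq:bump} and \eqref{eq:big}. This gives
\[
|\langle z,w_k\rangle|\le CM_k\bigl(e^{-c\sqrt J}+J^{-1}\bigr)\|w_k\| .
\]
For $w=\sum_kw_k\in X_h$, the Cauchy--Schwarz inequality and \eqref{eq:M} now give
\[
|\langle z,w\rangle|\le C\bigl(e^{-c\sqrt J}+J^{-1}\bigr)\|w\| .
\]
Fix $J$ so large that the factor is at most $\frac14$.
\end{proof}

\begin{theorem}[Lower bound for the Hankel singular values]\label{thm:lower}
Assume (R). There is a constant $h_0\in(0,D]$ such that for $0<h\le h_0$,
\[
\#\{j\mid\sigma_j>h^2\}\ge cV(h)\qquad\text{and}\qquad\#\{j\mid s_j(\Gamma_{1/4})>h\}\ge cV(h).
\]
\end{theorem}
\begin{proof}
Fix $\alpha\in\{0,\frac14\}$ and $0<h\le D$, and put $\eps:=\eps_0h^{1-2\alpha}$. Let $\Pi_\con$ be the spectral projector of the Gramian $Q:=(\cO_\con^\alpha)^\dagger\cO_\con^\alpha$ for the interval $[0,\eps^2]$. For $w\in X_h$, the vector $z=\Pi_\con w$ satisfies the hypothesis in \eqref{eq:orth}, so $\|\Pi_\con w\|\le\frac14\|w\|$. The operator $Q$ is invertible on the range of $\id-\Pi_\con$, and the input
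\[
u_w:=\cO_\con^\alpha Q^{-1}(\id-\Pi_\con)w
\]
depends linearly on $w$. It satisfies $\|u_w\|\le\|w\|/\eps$ and $(\cO_\con^\alpha)^\dagger u_w=w-\Pi_\con w$. Define $\Pi_\obs$ and $v_w$ in the same way for the other patch. Then
\[
\re\langle\Gamma_\alpha u_w,v_w\rangle=\|w\|^2-\|\Pi_\con w\|^2-\|\Pi_\obs w\|^2+\re\langle\Pi_\con w,\Pi_\obs w\rangle\ge\tfrac34\|w\|^2 .
\]
Hence $w\mapsto u_w$ is injective, and $\|\Gamma_\alpha u_w\|\ge\frac34\eps\|w\|\ge\frac34\eps^2\|u_w\|$. So at least $cV(h)$ singular values of $\Gamma_\alpha$ are no smaller than $\frac34\eps_0^2h^{2-4\alpha}$. Put $K:=2/\eps_0^2$ and $h_0:=D/K$. Applying this conclusion with $Kh$ in place of $h$ and using \eqref{eq:doubling} proves both claims.
\end{proof}

\section{$\cH_2$ optimal model reduction}\label{sec:H2}

By \eqref{eq:aak}, Theorems~\ref{thm:upper} and \ref{thm:lower} already determine the order needed in the Hankel norm. We now transfer them to the $\cH_2$ norm.

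\subsection{Bounding the $\cH_2$ error by singular values}\label{ss:transfer}

We first recall the shift realization. Let $\mathcal K\subset L_2(\R_+;Y)$ have dimension at most $r$ and be invariant under all $\cS_t^\dagger$. The restriction of $\cS_t^\dagger$ to $\mathcal K$ is a semigroup $e^{t\cA_r}$ that tends to zero, so $\cA_r$ is Hurwitz. Every $f\in\mathcal K$ lies in the domain of the generator of the left shift and is therefore continuous. With $\cC_rf:=f(0)$ we have $f(t)=\cC_re^{t\cA_r}f$. Thus every bounded $\cB_r\colon U\to\mathcal K$ defines a model of order at most $r$ with
\begin{equation}\label{eq:realize}
g_r(\cdot)p=\cB_rp,\qquad p\in U .
\end{equation}

The first inequality of the next lemma is the bound of \cite{GP}, whose short proof we include. The second uses that $\cA$ is self-adjoint and that $\cB$ and $\cC$ are contractions.

\begin{lemma}\label{lem:transfer}
For every $r\ge0$,
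\[
\frac1\pi\sum_{j>r}s_j(\Gamma_{1/4})^2\le e_r^2\le\sum_{j\ge1}\min\{\sigma_j,\sigma_{r+1}\}.
\]
\end{lemma}
\begin{proof}
For a model of order at most $r$, the kernel $(t\tau)^{-1/4}g_r(t+\tau)$ defines an operator of rank at most $r$. Its squared Hilbert--Schmidt distance from $\Gamma_{1/4}$ is
\[
\int_0^\infty\!\!\int_0^\infty\frac{\|(g-g_r)(t+\tau)\|_{\cN_2}^2}{\sqrt{t\tau}}\dd t\dd\tau=\pi\|\cG-\cG_r\|_{\cH_2}^2 .
\]
The Schmidt--Eckart--Young theorem gives the first inequality.

For the second, we may assume that the sum is finite. Take $\widetilde\Gamma$ from \eqref{eq:aak} for $\Gamma=\Gamma_0$. Its range $\mathcal K$ is invariant under the left shifts. Let $\Pi$ be the orthogonal projector onto $\mathcal K^\perp$. Then $\|\Pi\Gamma_0\|=\|\Pi(\Gamma_0-\widetilde\Gamma)\|\le\sigma_{r+1}$ and $s_j(\Pi\Gamma_0)\le\sigma_j$, so
\begin{equation}\label{eq:nuclear}
\|\Pi\Gamma_0\|_{\cN_1}\le\sum_{j\ge1}\min\{\sigma_j,\sigma_{r+1}\}.
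\end{equation}
Choose $\cB_r:=(\id-\Pi)\cO_\obs\cB$ in \eqref{eq:realize}. Since $g(\cdot)p=\cO_\obs\cB p$, the squared $\cH_2$ error of this model is $\varphi(0)$, where
\[
\varphi(t):=\|\Pi\cO_\obs e^{t\cA}\cB\|_{\cN_2}^2 .
\]
By \eqref{eq:gauss} and the spectral theorem, $t\mapsto e^{t\cA}$ is continuously differentiable in $\cN_2$ for $t>0$, and it decays exponentially together with its derivative. Hence for $t>0$,
\begin{align*}
\varphi(t)&=-2\re\int_t^\infty\langle\Pi\cO_\obs\cA e^{\tau\cA}\cB,\ \Pi\cO_\obs e^{\tau\cA}\cB\rangle_{\cN_2}\dd\tau\\
&=-2\re\,\langle\Pi\cO_\obs\cA e^{t\cA}\cR_\con,\ \Pi\cO_\obs e^{t\cA}\cR_\con\rangle_{\cN_2}.
\end{align*}
The first operator in the last pairing equals $-\Pi(\Lambda\cR_\obs)^\dagger e^{t\cA}(\Lambda\cR_\con)$, which has norm at most $\frac12$ by \eqref{eq:energy}. The second equals $\Pi\Gamma_0\cS_t$. Therefore $\varphi(t)\le\|\Pi\Gamma_0\|_{\cN_1}$. By Fatou's lemma, $\varphi(0)\le\liminf_{t\downarrow0}\varphi(t)$, and \eqref{eq:nuclear} completes the proof.
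\end{proof}

\begin{remark}
If $\|\cG\|_{\cH_2}<\infty$, the infimum $e_r$ is attained. Indeed, a minimizing sequence of impulse responses has a weak limit point $g_*$ in $L_2(\R_+;\cN_2)$, whose distance from $g$ is at most $e_r$. Any $r+1$ functions of the form $g_*(t+\cdot)p$ are linearly dependent, because this holds along the sequence and normalized linear relations pass to the limit. Their span can thus serve as $\mathcal K$ in \eqref{eq:realize}. When the minimizer has the pole-residue form assumed in \cite[Theorem 9]{TBG}, it is a tangential Hermite interpolant as described there, and $e_r$ is its error.
\end{remark}

\subsection{The optimal error for the heat equation}\label{ss:main}

We can now answer the question posed in the introduction.

\begin{theorem}[Order and $\cH_2$ error]\label{thm:H2}
Let $V$ and $W$ be given by \eqref{eq:V}, where $W=\infty$ is allowed.
\begin{enumerate}
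\item If $0<h\le D$ and $r\ge CV(h)$, then $e_r^2\le CW(h)$.
\item Assume (R). If $0<h\le h_0$ and $r\le cV(h)$, then $e_r^2\ge cW(h)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case Theorem~\ref{thm:upper} gives $\sigma_{r+1}\le h^2$. By Lemma~\ref{lem:transfer} and Theorem~\ref{thm:upper} again,
\begin{equation}\label{eq:layer}
e_r^2\le\sum_j\min\{\sigma_j,h^2\}=\int_0^h2\ell\,\#\{j\mid\sigma_j>\ell^2\}\dd\ell\le CW(h).
\end{equation}
In the second case, let $c_1$ be the constant of Theorem~\ref{thm:lower} and write $s_j=s_j(\Gamma_{1/4})$. Lemma~\ref{lem:transfer} gives
\[
\pi e_r^2+rh^2\ge\sum_j\min\{s_j,h\}^2=\int_0^h2\ell\,\#\{j\mid s_j>\ell\}\dd\ell\ge2c_1W(h).
\]
Since $V$ is decreasing, $h^2V(h)\le2W(h)$. So $r\le\frac12c_1V(h)$ implies $\pi e_r^2\ge c_1W(h)$.
\end{proof}

The theorem also decides when the standing assumption of $\cH_2$ model reduction holds.

\begin{corollary}[Finiteness of the $\cH_2$ norm]\label{cor:member}
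Under (R), the following are equivalent:
\begin{enumerate}
\item $\|\cG\|_{\cH_2}<\infty$;
\item the Hankel operator is nuclear;
\item $\int_\Omega\log(2+1/\rho)\dd x<\infty$ if $d=2$, and $\int_\Omega\rho^{2-d}\dd x<\infty$ if $d\ge3$.
\end{enumerate}
\end{corollary}
\begin{proof}
Each statement is equivalent to $W(h_0)<\infty$. For the first, this follows from Theorem~\ref{thm:H2}, since reduced models have finite $\cH_2$ norm. For the second, it follows from the identity in \eqref{eq:layer} and Theorems~\ref{thm:upper} and \ref{thm:lower}. For the third, use Fubini's theorem and
\[
\int_0^{h_0}\ell\Bigl(\frac{\log(1+\rho/\ell)}{\rho}\Bigr)^d\dd\ell=\rho^{2-d}\int_0^{h_0/\rho}\xi\log^d(1+1/\xi)\dd\xi .
\]
For $0<\rho\le2D$ the last integral is comparable to $\log(2+1/\rho)$ if $d=2$ and to $1$ if $d\ge3$. For $\rho=0$ the left side is infinite.
\end{proof}

\begin{corollary}[Rates]\label{cor:rates}
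Assume (R). In each part, the constants also depend on those in its hypothesis.
\begin{enumerate}
\item Let $0<\gamma\le d$, and suppose that $|\{x\in\Omega\mid\rho(x)\le\ell\}|\asymp\ell^{d-\gamma}$ for small $\ell$. Then $\sigma_j\asymp j^{-2/\gamma}$. If $\gamma<2$, then $e_r\asymp r^{1/2-1/\gamma}$ for $r\ge1$. If $\gamma\ge2$, then $e_r=\infty$ for all $r$.
\item Suppose that for small $h$ we have $V(h)\asymp\Phi(h)$, where $\Phi$ is decreasing, $1\le\Phi(h)\le C/h$ and $\Phi(h^3)\le C\Phi(h)$. Then for small $\eps$,
\[
r(\eps)\asymp\#\{j\mid\sigma_j>\eps\}\asymp\Phi(\eps).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In the first part, the set $\{\rho\le h\}$ contributes at least $ch^{-\gamma}$ to $V(h)$. The shell $\Omega_k$ contributes at most $C(k+1)^d2^{-k\gamma}h^{-\gamma}$. So $V(h)\asymp h^{-\gamma}$. Hence $W(h)\asymp h^{2-\gamma}$ if $\gamma<2$, and $W=\infty$ otherwise. Now apply Theorems~\ref{thm:upper}, \ref{thm:lower} and \ref{thm:H2}.

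In the second part, $ch^2\le W(h)\le Ch$. For small $\eps$, Theorem~\ref{thm:H2} with $h=\eps^3$ and $h=\eps^{1/3}$ gives $c\Phi(\eps^{1/3})\le r(\eps)\le C\Phi(\eps^3)$. The number of $\sigma_j>\eps$ is comparable to $\Phi(\eps^{1/2})$. All three values of $\Phi$ are comparable to $\Phi(\eps)$.
\end{proof}

\begin{remark}\label{rem:gram}
Take both patches equal to $\omega$. Then $\Gamma_0=\cO_\omega\cO_\omega^\dagger$ and $\gamma=d$. So under (R) the Gramian of a single patch always has eigenvalues comparable to $j^{-2/d}$.
\end{remark}

\subsection{Illustrative examples}\label{ss:examples}

\subsubsection{Separated, touching and overlapping patches}

We assume (R), and the constants may now depend on the configuration.
\begin{itemize}
\item If the patches are at positive distance, then $\rho\asymp1$ and $V(h)\asymp\log^d(1/h)$. By Corollary~\ref{cor:rates}, both $e_r$ and $\sigma_r$ are $\exp(-\Theta(r^{1/d}))$.
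\item Let the patches be axis-parallel cubes whose closures lie in $\Omega$ and intersect in a box $E$ of dimension $m$. Comparing distances one coordinate at a time shows that $\rho\asymp\dist(\cdot,E)$. If $m\ge1$, then $\gamma=m$. If $m=0$, polar coordinates give $V(h)\asymp\log^{d+1}(1/h)$, so both $e_r$ and $\sigma_r$ are $\exp(-\Theta(r^{1/(d+1)}))$.
\item Let the patches be balls that touch externally at a point of $\Omega$. In coordinates $(x',x_d)$ centered there, with $x_d$ along the common normal, $\rho\asymp|x'|^2+|x_d|$. So $\gamma=(d-1)/2$.
\item If the patches overlap, then $\gamma=d$.
\end{itemize}
For $d=2$ these cases give Table~\ref{tab}. For $d=3$, two disjoint cubes with a common face already have infinite $\cH_2$ norm.

\subsubsection{Two cubes on a diagonal}

For $d=2$, the following is the configuration of \cite[Section 3.3]{TBG}. Since the constants in our theorems do not depend on the position of the patches, we can follow the order as the gap closes.

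\begin{corollary}\label{cor:cubes}
Let $\Omega=(0,1)^d$ and $\cA=\Delta$. Let the patches be the subcubes $(z_\con-b,z_\con+b)^d$ and $(z_\obs-b,z_\obs+b)^d$, and put $\delta:=|z_\con-z_\obs|-2b$. If $\delta<0$, then $\|\cG\|_{\cH_2}=\infty$. If $\delta\ge0$, then
\[
r(\eps)\asymp\log^d\Bigl(\frac1\eps\Bigr)\log\Bigl(2+\frac1{\delta+\eps}\Bigr),\qquad0<\eps\le\eps_1,
\]
where $\eps_1$ and the constants depend only on $d$ and $b$.
\end{corollary}
\begin{proof}
Assumption (R) holds with $\kappa=\kappa(d,b)$. If $\delta<0$, then $\rho$ vanishes on an open set and Corollary~\ref{cor:member} applies.

Let $0\le\delta<1$, and let $x^0$ be the midpoint of the two centers. In the $i$th coordinate, the larger of the distances from $x_i$ to the two intervals is $\delta/2+|x_i-x_i^0|$. Hence $\rho(x)\ge|x-x^0|$ and $\rho(x)\asymp\delta+|x-x^0|$. Also
\[
\frac{\log(1+\rho/h)}{\rho}\asymp\frac{\log(2+\rho/h)}{\rho+h}.
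\]
Let $h\le b^2/4$. We use polar coordinates about $x^0$. For the lower bound we keep only the annulus $\sqrt h\le|x-x^0|\le b$, which lies in $\Omega$ and on which $\rho/h\ge h^{-1/2}$. This gives
\[
c\int_{\sqrt h}^{b}\frac{\xi^{d-1}\dd\xi}{(\delta+\xi)^d}\le\frac{V(h)}{\log^d(1/h)}\le C\int_0^{\sqrt d}\frac{\dd\xi}{\delta+h+\xi}.
\]
The right side is at most $C\log(2+1/(\delta+h))$. The left integral is at least a positive constant, coming from $[b/2,b]$. It is also at least $2^{-d}\log(b/\mu)$, where $\mu:=\max\{\delta,\sqrt h\}\le\sqrt{\delta+h}$. Therefore
\[
V(h)\asymp\Phi(h):=\log^d(1/h)\log\bigl(2+1/(\delta+h)\bigr).
\]
Since $\delta+h^3\ge(\delta+h)^3/4$, the function $\Phi$ satisfies the hypotheses of the second part of Corollary~\ref{cor:rates} uniformly in $\delta$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

For the heat equation with Lipschitz coefficients and plump control and observation patches, one integral of the distance function $\rho$ determines the distribution of the Hankel singular values and the trade-off between order and $\cH_2$ error, up to constant factors. Depending on how the patches meet, the $\cH_2$ optimal models converge at a stretched exponential rate or at an algebraic rate, or the $\cH_2$ norm is infinite.

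Three questions remain open. We do not know whether $r(\eps)/\log^d(1/\eps)$ converges for separated patches. The lower bound uses Lipschitz coefficients, whereas the upper bound does not, and we do not know whether it survives for measurable ones. Finally, our models come from the Adamyan--Arov--Krein theorem. It would be useful to read off from $\rho$ interpolation points and directions for which the Loewner models of \cite{TBG} reach the same order.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:poincare}}\label{app:poincare}

By \cite[Lemma 7.16]{GT}, if $G$ is a bounded convex domain and $f\in H^1(G)$ has mean zero on a set $S\subset G$ of positive measure, then
\[
|f(x)|\le\frac{(\operatorname{diam}G)^d}{d\,|S|}\int_G\frac{|\nabla f(x')|}{|x-x'|^{d-1}}\dd x'\qquad\text{for almost every }x\in G .
\]
Given $x$, let $q\in Z$ be a nearest point and $m:=\lfloor\phi(x)\rfloor+1$. Take $G=B(q,m\ell)$ and $S=B(q,\ell)$. Only countably many such pairs occur. For $x'\in G$ we have $|x-x'|\le2m\ell$, and hence $m^de^{-\phi(x)}\le Ce^{-m/2}\le Ce^{-|x-x'|/(4\ell)}$. So for almost every $x$,
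\[
e^{-\phi(x)}|f(x)|\le C\int_{\R^d}\frac{e^{-|x-x'|/(4\ell)}}{|x-x'|^{d-1}}|\nabla f(x')|\dd x' .
\]
The convolution kernel has integral $C\ell$, and Young's inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

By continuity we may assume $\re\zeta>0$. Put $\mu:=16\zeta/\ell$, so that $|\mu|\le1$. For $\xi\ge0$,
\[
e^{-\mu\xi}=\frac2\pi\int_0^\infty\frac{\mu}{\mu^2+\tau^2}\cos(\tau\xi)\dd\tau .
\]
Let $q(\xi)$ be the part of this expression coming from $\tau\ge2$. There, $\mu/(\mu^2+\tau^2)$ is bounded by $C\tau^{-2}$ and its derivative in $\tau$ by $C\tau^{-3}$. A direct estimate and an integration by parts give $|q(\xi)|\le C\min\{1,1/\xi\}$. Moreover,
\[
|q(\xi)-q(0)|\le C\int_0^\infty\frac{1-\cos(\tau\xi)}{\tau^2}\dd\tau\le C\xi .
\]
Define
\[
m_1(\xi):=q(\xi)-q(0)\frac{\sin\xi}{\xi},\qquad m_0(\xi):=e^{-\mu\xi}-m_1(\xi).
\]
Then $|m_1|\le C\psi$ and $|m_0|\le C$ on $\R_+$, with absolute constants. Since $\sin\xi/\xi=\int_0^1\cos(\tau\xi)\dd\tau$, the function $m_0$ is an integrable superposition of the functions $\cos(\tau\xi)$ with $0\le\tau<2$. By \eqref{eq:speed},
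\[
\mathbf 1_E\,m_0(\ell\Lambda/16)z=\mathbf 1_E\,m_0(\ell\Lambda/16)\mathbf 1_{E^*}z ,
\]
and by the spectral theorem this has norm at most $C\|z\|_{E^*}$. Since $\psi(\xi/16)\le16\psi(\xi)$, we also have $\|m_1(\ell\Lambda/16)z\|\le C\|\psi(\ell\Lambda)z\|$. The claim follows because $e^{-\zeta\Lambda}=(m_0+m_1)(\ell\Lambda/16)$.\qed

\end{document}
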